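\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}[lem]{Definition}
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{rk}[lem]{Remark}

\newcommand{\vA}{{\bm A}} \newcommand{\vH}{{\bm H}} \newcommand{\vI}{{\bm I}}
\newcommand{\vM}{{\bm M}} \newcommand{\vW}{{\bm W}}
\newcommand{\vc}{{\bm c}} \newcommand{\vd}{{\bm d}} \newcommand{\ve}{{\bm e}}
\newcommand{\vg}{{\bm g}} \newcommand{\vh}{{\bm h}} \newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}} \newcommand{\vx}{{\bm x}} \newcommand{\vy}{{\bm y}}
\newcommand{\vz}{{\bm z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}} \newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon} \newcommand{\la}{\lambda}
\newcommand{\ol}{\overline}
\newcommand{\nn}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}
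\newcommand{\argmin}{\operatorname*{argmin}}

\title{A Short Convergence Proof for Newton-Direction-Based
ReLU-Thresholding Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Nonnegative sparse signals can be recovered by alternating a regularized Newton
step with ReLU thresholding. Bian, Sun, Zhao, Zhou and Meng proved error bounds
for two such methods, NDRT and NDRTP. We give a short, self-contained proof of
both bounds, with the same hypotheses and constants. The Newton step is treated
as a weighted gradient step, one thresholding inequality serves both methods,
and the pursuit step is treated as a projection onto a convex set. The proof
works under a weaker condition on the measurement matrix. Unlike the original
condition, it is met by sufficiently wide Gaussian matrices.

\medskip
\noindent{\bf Key words:} Nonnegative sparse recovery, hard thresholding,
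Newton direction, restricted isometry property, convex projection.

\section{Introduction}

In nonnegative compressive sensing, one observes
\begin{equation}\label{model}
\vy=\vA\vx+\ve,
\end{equation}
where $\vA\in\bR^{m\times n}$ is a known nonzero matrix with $m<n$, the vector
$\ve$ is noise, and the unknown signal $\vx\ge\bm 0$ has at most $k$ nonzero
entries. Thresholding methods look for $\vx$ by taking a descent step for
$\vz\mapsto\frac12\nn{\vy-\vA\vz}^2$ and then keeping $k$ coordinates.

Guarantees for these methods are usually expressed through the restricted
isometry constant $\delta_{3k}$ of $\vA$. For signals of arbitrary sign,
Foucart \cite{F} proved that hard thresholding pursuit succeeds when
$\delta_{3k}<1/\sqrt3$. Zhao and Luo \cite{ZL} obtained the condition
$\delta_{3k}<(\sqrt5-1)/2$ for iterative hard thresholding, using a sharp
thresholding estimate that also follows from earlier work of Shen and Li
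\cite{SL}. Meng and Zhao \cite{MZ} replaced the gradient by a regularized
Newton direction, and He et al.\ \cite{HSWW} used the rectified linear unit
(ReLU) to keep the iterates nonnegative.

Bian et al.\ \cite{B} combined the last two ideas in Newton-Direction-Based
ReLU-Thresholding (NDRT) and its pursuit version (NDRTP). Let $\sigma_1$ and
$\sigma_m$ be the extreme singular values of $\vA$. The main results
\cite[Theorems 3.2 and 3.5]{B} say that the two methods converge linearly, up
to the noise level, when $\delta_{3k}+\sigma_1^2-\sigma_m^2$ is below
$(\sqrt5-1)/2$ and $1/\sqrt3$, respectively. The regularization parameter may
be arbitrarily small. The proofs study the spectra of two rational functions
of $\vA^\top\vA$, import the estimate of \cite{ZL} for NDRT, and use a separate
support estimate for NDRTP. The pursuit step is handled through a
Karush--Kuhn--Tucker (KKT) system and the roots of a quadratic. We know of no
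other proof of these theorems.

This paper proves both theorems from first principles. The argument has three
parts.
\begin{itemize}
\item The Newton direction is a gradient direction with an $m\times m$ weight
$\vW$ on the residual. Bounds on the eigenvalues of $\vW$ control both the
signal term and the noise term (Lemma~\ref{newton}). This adapts the
preconditioned restricted isometry idea of Li, Liu and Mi \cite{LLM}, whose
weight is $(\vA\vA^\top)^{-1}$.

\item One exchange inequality, due to Foucart \cite{F}, gives the thresholding
constants of both methods (Lemma~\ref{thresh}). The constants are those of
\cite{F,SL,ZL}. A completed square replaces the optimization in \cite{ZL}.

\item The pursuit step is a convex projection, hence nonexpansive. The noise can
therefore be split off at the outset, and the noiseless case needs only one
test point (Theorem~\ref{proj}). This removes the multipliers, the active sets
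and the quadratic, which form the longest part of the proof in \cite{B}.
\end{itemize}

Section 2 contains two elementary lemmas and the algorithms, and Section 3
proves the theorems. Section 4 examines the hypotheses on two examples, which
the proofs do not use. Section 5 is a summary.

\section{Preliminaries and Algorithms}

We first fix notation and prove the two general facts needed later.

\subsection{Notation and basic inequalities}

For $T\subseteq\{1,\dots,n\}$, we write $\ol T$ for its complement and $\vv_T$
for the vector that equals $\vv$ on $T$ and vanishes elsewhere. A vector is
$k$-sparse if its support has at most $k$ elements. The ReLU of $\vu$ is the
vector $\vu^+$ with entries $\max\{u_i,0\}$. The set $\cL_k(\vv)$ consists of
$k$ indices at which $|v_i|$ is largest, with ties broken arbitrarily, and
$\cH_k(\vv):=\vv_{\cL_k(\vv)}$. For matrices, $\nn{\cdot}$ is the spectral
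norm. The eigenvalues of $\vA\vA^\top$ are $\sigma_1^2\ge\dots\ge\sigma_m^2$.
We put $\phi:=(\sqrt5+1)/2$, so that $\phi^2=\phi+1$ and
$1/\phi=\phi-1=(\sqrt5-1)/2$.

\begin{defn}[See \cite{CT}]
The restricted isometry constant $\delta_s$ of $\vA$ is the least $\delta\ge0$
such that $1-\delta\le\nn{\vA\vv}^2\le1+\delta$ for every $s$-sparse unit
vector $\vv$.
\end{defn}

By definition, $\delta_s$ is nondecreasing in $s$ and
$1-\delta_s\le\sigma_1^2$. The next lemma is classical.

\begin{lem}\label{convex}
Let $P$ be the nearest-point map onto a nonempty closed convex set
$C\subseteq\bR^m$. For all $\vg,\vh\in\bR^m$ and $\vc\in C$,
\[
{\rm(a)}\ \ \ip{P(\vg)-\vg}{P(\vg)-\vc}\le0,\qquad
{\rm(b)}\ \ \nn{P(\vg)-P(\vh)}\le\nn{\vg-\vh}.
\]
\end{lem}

\begin{proof}
On the segment from $P(\vg)$ to $\vc$, the squared distance to $\vg$ is least
at $P(\vg)$. Its derivative there is thus nonnegative, which is (a). Adding (a)
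for the pairs $(\vg,P(\vh))$ and $(\vh,P(\vg))$ gives
$\nn{P(\vg)-P(\vh)}^2\le\ip{\vg-\vh}{P(\vg)-P(\vh)}$, and (b) follows.
\end{proof}

\begin{lem}[Cf.\ \cite{F,SL,ZL}]\label{thresh}
Let $\vx\ge\bm0$ be $k$-sparse with support $S$, and let $\vu\in\bR^n$. Put
$T:=\cL_k(\vu^+)$ and $R:=\nn{(\vu-\vx)_{S\cup T}}$. Then
\[
{\rm(a)}\ \ \nn{\vx_{\ol T}}\le\sqrt2\,R,\qquad
{\rm(b)}\ \ \nn{\cH_k(\vu^+)-\vx}\le\phi R.
\]
\end{lem}

\begin{proof}
Write $\vv:=\vu^+$, $a:=\nn{(\vv-\vx)_{S\setminus T}}$ and
$b:=\nn{(\vv-\vx)_T}$. Since $x_i\ge0$, we have $|v_i-x_i|\le|u_i-x_i|$, so
$a^2+b^2\le R^2$. The choice of $T$ gives $\nn{\vv_S}\le\nn{\vv_T}$, whence
$\nn{\vv_{S\setminus T}}\le\nn{\vv_{T\setminus S}}\le b$. By the triangle
inequality,
\[
\nn{\vx_{\ol T}}=\nn{\vx_{S\setminus T}}\le a+b\le\sqrt2\,R .
\]
Consequently,
\[
\nn{\vv_T-\vx}^2\le b^2+(a+b)^2
=\phi^2(a^2+b^2)-\frac{(\phi a-b)^2}{\phi}\le\phi^2R^2. \qedhere
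\]
\end{proof}

\subsection{Algorithms}

Both methods of \cite{B} use a parameter $\eps>0$ and a stepsize $\la>0$. From
the iterate $\vx^{(p)}$ they compute
\[
\vu^{(p+1)}=\vx^{(p)}+\la(\vA^\top\vA+\eps\vI)^{-1}\vA^\top(\vy-\vA\vx^{(p)}),
\qquad S^{(p+1)}=\cL_k\big((\vu^{(p+1)})^+\big).
\]
They differ in the values placed on $S^{(p+1)}$:
\begin{align*}
\text{\bf NDRT:}\quad&\vx^{(p+1)}=\cH_k\big((\vu^{(p+1)})^+\big),\\
\text{\bf NDRTP:}\quad&\vx^{(p+1)}=\argmin_{\vz}\big\{\nn{\vy-\vA\vz}:
\vz\ge\bm0,\ \supp(\vz)\subseteq S^{(p+1)}\big\}.
\end{align*}
The starting point $\vx^{(0)}$ is any $k$-sparse vector, so every iterate is
$k$-sparse. Sparsity of $\vx^{(0)}$ is not stated in \cite{B}, but the proofs
there use it, and Section~\ref{dense} shows that the error bounds are false
without it. For an arbitrary starting point, the results below apply from
$\vx^{(1)}$ onward.

\section{Analysis of Algorithms}

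Throughout this section, $\vy$ is given by \eqref{model}, the signal
$\vx\ge\bm0$ is $k$-sparse with support $S$, and $\eps>0$ is arbitrary. Set
\[
w:=\frac{\la}{\sigma_1^2+\eps},\qquad
\theta:=1-w(1-\delta_{3k}),\qquad
\beta:=\frac{\la\sigma_1}{\sigma_m^2+\eps}.
\]
We begin with the Newton step, which the two methods share.

\begin{lem}\label{newton}
If $\la\le\sigma_m^2+\eps$ and $\theta<1$, then $\delta_{3k}\le\theta$ and
\[
\nn{(\vu^{(p+1)}-\vx)_{S\cup S^{(p+1)}}}
\le\theta\nn{\vx^{(p)}-\vx}+\beta\nn{\ve}.
\]
\end{lem}

\begin{proof}
Since $0<w\le1$ and $\theta<1$, we have
$1-\delta_{3k}=(1-\theta)/w\ge1-\theta$, that is, $\delta_{3k}\le\theta$.
The matrix $\vW:=\la(\vA\vA^\top+\eps\vI)^{-1}$ is symmetric with eigenvalues
in $[w,1]$. The identity
$(\vA^\top\vA+\eps\vI)\vA^\top=\vA^\top(\vA\vA^\top+\eps\vI)$ gives
$\la(\vA^\top\vA+\eps\vI)^{-1}\vA^\top=\vA^\top\vW$, and so
\begin{equation}\label{err}
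\vu^{(p+1)}-\vx=(\vI-\vA^\top\vW\vA)(\vx^{(p)}-\vx)+\vA^\top\vW\ve.
\end{equation}
The last term has norm at most $\sigma_1\nn{\vW}\nn{\ve}=\beta\nn{\ve}$. For
every $3k$-sparse unit vector $\vv$,
\[
1-\theta=w(1-\delta_{3k})\le\ip{\vA\vv}{\vW\vA\vv}\le1+\delta_{3k}\le1+\theta.
\]
Hence each principal submatrix of order at most $3k$ of the symmetric matrix
$\vI-\vA^\top\vW\vA$ has norm at most $\theta$. Now restrict \eqref{err} to
$S\cup S^{(p+1)}\cup\supp(\vx^{(p)})$, a set of at most $3k$ indices that
contains $\supp(\vx^{(p)}-\vx)$.
\end{proof}

The theorems of \cite{B} concern the stepsizes
\begin{equation}\label{step}
\sigma_m^2+\frac{\sigma_m^2}{\sigma_1^2}\,\eps\le\la\le\sigma_m^2+\eps,
\end{equation}
and their rates are expressed through
$\Delta:=\delta_{3k}+\sigma_1^2-\la\sigma_1^2/(\sigma_1^2+\eps)$.
Condition \eqref{step} implies $\sigma_m^2/\sigma_1^2\le w\le1$. Together with
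$1-\delta_{3k}\le\sigma_1^2$, this gives
\begin{equation}\label{chain}
\theta=\delta_{3k}+(1-w)(1-\delta_{3k})
\le\delta_{3k}+(1-w)\sigma_1^2=\Delta
\le\delta_{3k}+\sigma_1^2-\sigma_m^2 .
\end{equation}
We can now prove the guarantee for NDRT. Apart from its last sentence, the
following statement is \cite[Theorem 3.2]{B}.

\begin{thm}\label{ndrt}
Assume \eqref{step} and $\delta_{3k}+\sigma_1^2-\sigma_m^2<(\sqrt5-1)/2$. Then
the iterates of {\rm NDRT} obey
\begin{equation}\label{bound1}
\nn{\vx^{(p)}-\vx}\le\alpha^p\nn{\vx^{(0)}-\vx}
+\frac{\gamma}{1-\alpha}\nn{\ve},
\end{equation}
where $\alpha:=\phi\Delta<1$ and $\gamma:=\phi\beta$. Thus $\vx^{(p)}\to\vx$
when $\ve=\bm0$. With $\theta$ in place of $\Delta$, the same conclusions hold
under the weaker hypotheses $\la\le\sigma_m^2+\eps$ and $\theta<(\sqrt5-1)/2$.
\end{thm}

\begin{proof}
By \eqref{chain}, the first hypotheses give $\theta\le\Delta<1/\phi$. So
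Lemma~\ref{newton} applies in either case, and Lemma~\ref{thresh}(b) yields
\[
\nn{\vx^{(p+1)}-\vx}\le\phi\theta\nn{\vx^{(p)}-\vx}+\phi\beta\nn{\ve}
\le\alpha\nn{\vx^{(p)}-\vx}+\gamma\nn{\ve}.
\]
Induction on $p$ gives \eqref{bound1}.
\end{proof}

\begin{rk}
In \cite{MZ,B}, the matrix $\vA^\top\vW\vA$ is treated as an additive
perturbation of $\vA^\top\vA$, and the norm of the perturbation must be
computed. Lemma~\ref{newton} compares the two matrices multiplicatively, so no
such computation arises. Under \eqref{step} and $\delta_{3k}<1$, it also gives
\begin{equation}\label{ratio}
\theta\le1-\frac{\sigma_m^2}{\sigma_1^2}(1-\delta_{3k}),
\end{equation}
which involves the ratio of $\sigma_m^2$ and $\sigma_1^2$ rather than their
difference.
\end{rk}

For NDRTP we need one more estimate, on nonnegative least squares over a given
support.

\begin{thm}\label{proj}
Assume $\delta_{2k}<1$ and $|T|\le k$. Let $\vz^*$ minimize $\nn{\vy-\vA\vz}$
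over $K:=\{\vz\ge\bm0:\supp(\vz)\subseteq T\}$. Then
\[
\nn{\vz^*-\vx}\le\frac{\nn{\vx_{\ol T}}}{\sqrt{1-\delta_{2k}^2}}
+\frac{\nn{\ve}}{\sqrt{1-\delta_k}}.
\]
\end{thm}

\begin{proof}
The matrix $\vA$ is injective on vectors supported in $T$, so the convex set
$\vA K$ is closed. Let $P$ be the nearest-point map onto $\vA K$. Then
$\vA\vz^*=P(\vy)$. Define $\vz\in K$ by $\vA\vz=P(\vA\vx)$. By
Lemma~\ref{convex}(b),
\begin{equation}\label{noise}
\sqrt{1-\delta_k}\,\nn{\vz^*-\vz}\le\nn{P(\vy)-P(\vA\vx)}\le\nn{\ve}.
\end{equation}
Put $\vd:=\vz-\vx$. Since $\vx\ge\bm0$, the point $\vx_T$ lies in $K$, and
$\vz-\vx_T=\vd_T$. Lemma~\ref{convex}(a) with $\vg=\vA\vx$ and $\vc=\vA\vx_T$
therefore reads $\ip{\vA\vd}{\vA\vd_T}\le0$. The principal submatrix of
$\vI-\vA^\top\vA$ on $S\cup T$ has norm at most $\delta_{2k}$, so
\[
\nn{\vd_T}^2\le\ip{(\vI-\vA^\top\vA)\vd}{\vd_T}
\le\delta_{2k}\nn{\vd}\nn{\vd_T}.
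\]
Thus $\nn{\vd_T}\le\delta_{2k}\nn{\vd}$, and
\begin{equation}\label{clean}
\nn{\vx_{\ol T}}^2=\nn{\vd}^2-\nn{\vd_T}^2\ge(1-\delta_{2k}^2)\nn{\vz-\vx}^2 .
\end{equation}
The claim follows from \eqref{noise}, \eqref{clean} and the triangle inequality.
\end{proof}

Apart from its last sentence, the next statement is \cite[Theorem 3.5]{B}.

\begin{thm}\label{ndrtp}
Assume \eqref{step} and $\delta_{3k}+\sigma_1^2-\sigma_m^2<1/\sqrt3$. Then the
iterates of {\rm NDRTP} obey
\begin{equation}\label{bound2}
\nn{\vx^{(p)}-\vx}\le\rho^p\nn{\vx^{(0)}-\vx}+\frac{\tau}{1-\rho}\nn{\ve},
\end{equation}
where
\[
\kappa:=\sqrt{\frac{2}{1-\delta_{2k}^2}},\qquad
\rho:=\kappa\Delta<1,\qquad
\tau:=\kappa\beta+\frac{\sqrt{1+\delta_k}}{1-\delta_{2k}}.
\]
Thus $\vx^{(p)}\to\vx$ when $\ve=\bm0$. With $\rho:=\kappa\theta$ and
$\tau:=\kappa\beta+1/\sqrt{1-\delta_k}$, the same conclusions hold under the
weaker hypotheses $\la\le\sigma_m^2+\eps$ and $\theta<1/\sqrt3$.
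\end{thm}

\begin{proof}
By \eqref{chain}, the first hypotheses give $\theta\le\Delta<1/\sqrt3$. So
Lemma~\ref{newton} applies in either case. It shows that
$\delta_{2k}\le\theta<1/\sqrt3$, whence $\kappa<\sqrt3$ and $\rho<1$. Apply
Theorem~\ref{proj} with $T=S^{(p+1)}$, then Lemma~\ref{thresh}(a), then
Lemma~\ref{newton}:
\[
\nn{\vx^{(p+1)}-\vx}
\le\kappa\big(\theta\nn{\vx^{(p)}-\vx}+\beta\nn{\ve}\big)
+\frac{\nn{\ve}}{\sqrt{1-\delta_k}}
\le\rho\nn{\vx^{(p)}-\vx}+\tau\nn{\ve}.
\]
For the first choice of $\tau$, the last step uses
$\sqrt{1-\delta_k}\ge1-\delta_{2k}$. Induction on $p$ gives \eqref{bound2}.
\end{proof}

\begin{rk}
Theorem~\ref{proj} implies \cite[Theorem 3.4]{B}, where the noise coefficient is
$\sqrt{1+\delta_k}/(1-\delta_{2k})$. That coefficient comes from Foucart's
analysis \cite{F}, which carries the noise through a quadratic inequality. It
also appears in recent work on other pursuit methods \cite{MZ2,SMZ}. Step
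\eqref{clean} is the noiseless case of Foucart's argument. For least squares
without sign constraints, it is standard to split off the noise by linearity of
the pseudoinverse (see, e.g., \cite{NT}). In \eqref{noise}, nonexpansiveness
takes the place of linearity.
\end{rk}

\section{Examples}

The first example shows that the weaker hypotheses cover new matrices. The
second explains the assumption on $\vx^{(0)}$.

\subsection{Gaussian matrices}

Let $\vA$ have independent $\mathcal N(0,1/m)$ entries, and let $m\to\infty$
with $n/m\to c>1$ and $k/m\to0$. It is known that $\sigma_1\to\sqrt c+1$ and
$\sigma_m\to\sqrt c-1$ \cite{BY}, and that $\delta_{3k}\to0$
\cite[Theorem 9.27]{FR}, all in probability. Hence
$\sigma_1^2-\sigma_m^2\to4\sqrt c>4$, and the hypotheses of \cite{B} fail with
probability tending to one.

On the other hand, the right-hand side of \eqref{ratio} tends to
$4\sqrt c/(\sqrt c+1)^2$, which is at most $5/9<1/\sqrt3$ for $c\ge25$. For
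such $c$, with probability tending to one, the weaker hypotheses of
Theorems~\ref{ndrt} and~\ref{ndrtp} hold simultaneously for all $\eps>0$ and
all $\la$ satisfying \eqref{step}.

\subsection{A starting point that is not sparse}\label{dense}

Let $\vH$ be a $64\times64$ Hadamard matrix divided by $8$. Take
$\vA=[\,\vI\ \ \vH\,]$, $k=1$, $\ve=\bm0$ and $\la=2+\eps$. Then
$\vA\vA^\top=2\vI$, so \eqref{step} holds and $\vW=\vI$. Gershgorin's theorem
gives $\Delta=\delta_3\le1/4$. The matrix conditions of both theorems are thus
satisfied, with $\alpha,\rho<1/2$.

The matrix
\[
\vM:=\vI-\vA^\top\vA=-\begin{pmatrix}\bm0&\vH\\ \vH^\top&\bm0\end{pmatrix}
\]
is symmetric and $\vM^2=\vI$. Let $\vx$ and $\vx'$ be two different standard
basis vectors, and start from $\vx^{(0)}:=\vx+\vM(\vx'-\vx)$. Then
$\nn{\vx^{(0)}-\vx}=\sqrt2$, and \eqref{err} gives $\vu^{(1)}=\vx'$. For both
methods $\vx^{(1)}$ is a multiple of $\vx'$, so
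$\nn{\vx^{(1)}-\vx}\ge1>\sqrt2/2$. Therefore \eqref{bound1} and \eqref{bound2}
fail at $p=1$ for this starting point.

\section{Conclusion}

The recovery guarantees for NDRT and NDRTP follow from a bound on one quadratic
form, one exchange inequality, and the two basic properties of convex
projection. The same argument lowers the noise constant of the pursuit step. It
also replaces the condition on $\sigma_1^2-\sigma_m^2$ by a weaker one, which
sufficiently wide Gaussian matrices satisfy for every regularization parameter.

\end{document}
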